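\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{example}{\bfseries Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rk}{\mathbb{R}^k}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tX}{\tilde{X}}

\begin{document}

\title{On the Exact Price of Distributional Robustness in Entropy-Coded Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the cost of not knowing the distribution of an i.i.d. source on $\Rk$, when the distortion is a power $\|x-y\|^r$, $r\ge1$, of a norm and the rate is the entropy of the message. We construct a single deterministic quantizer that meets the distortion level on every input, and use it to show that the robust rate of an \textit{arbitrary} set of sources is the supremum of their rate-distortion functions (RDFs). No compactness or moment condition is needed. We then find the exact worst-case speed of convergence. For the set of all sources with RDF at most $R>0$, the optimal rate at block length $N$ is $R+(C+o(1))\min\{1,R/\ln N\}$ nats, where $C$ is Zamir's minimax capacity, equal to half a bit per dimension for squared error. The converse applies to all codes, including those that learn the source from the data. In particular, the worst-case half-bit loss of dithered lattice quantization cannot be reduced at any block length. Finally, we compute the limiting minimax regret of every $f$-divergence sphere whose center has a finite RDF, and the leading $1/\ln N$ term for Kullback--Leibler spheres centered at power-law densities.
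\end{abstract}

\section{Introduction}

A robust source code must serve every distribution in an uncertainty set $\cS$. Two formulas compete for its optimal rate. In the \textit{max-min} formula, nature picks the source first, and the rate is the largest rate-distortion function (RDF) in $\cS$. In the \textit{min-max} formula, the designer first commits to one test channel. Sakrison \cite{sakrison} proved that fixed-rate codes attain the max-min value when $\cS$ satisfies a compactness condition. Rates of convergence for universal codes are known under further restrictions, such as bounded support \cite{llz}, a summable envelope \cite{silva}, or a finite alphabet, where the minimax redundancy under an almost-sure distortion constraint is $N^{-1/2}$ up to logarithmic factors \cite{mahmood}. Recently, Serra, Stavrou, and Kountouris \cite{serra}, following \cite{theis}, measured the rate of a robust code by the entropy of its message given the common randomness. They showed that the min-max value is achievable for finite $\cS$, and left the extension to compact sets open.

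The same entropy criterion underlies universal quantization, where the quantizer is fixed and only the lossless stage is matched to the source. Ziv \cite{ziv} and Zamir and Feder \cite{zf} showed that dithered quantizers have a bounded loss for all sources. For squared error, the bound tends to half a bit per dimension with good lattices. Zamir introduced a minimax capacity to bound the Wyner--Ziv rate loss \cite{zamir96} and formulated the min-max redundancy of robust random codebooks \cite{zamir02}; see also \cite{kz}. These schemes do not adapt their codebook to the data. A general block encoder can do so, and the cited results leave open how much of the loss it can remove uniformly over the sources.

In this paper, we answer this question for i.i.d. sources on $\Rk$, powers of norms, and the entropy criterion. We first construct one deterministic quantizer whose loss is essentially at most the minimax capacity $C$ times the probability of the sparsely sampled regions (Theorem \ref{thm:quantizer}). It yields a coding theorem for every uncertainty set, compact or not (Theorem \ref{thm:coding}). Our main result (Theorem \ref{thm:price}) is that the optimal rate for the set of all sources with RDF at most $R>0$ is
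\begin{align*}
R+(C+o(1))\min\{1,R/\ln N\}
\end{align*}
at block length $N$. For this set, the min-max value is $R+C$ and the max-min value is $R$. Thus the first formula describes long blocks up to $N= e^{R}$, and the second takes over only at logarithmic speed. We then determine the limiting minimax regret of $f$-divergence spheres whose center has a finite RDF (Theorem \ref{thm:fdiv}), and its leading term for Kullback--Leibler (KL) spheres with a power-law center (Theorem \ref{thm:kl}). Rare symbols also govern the redundancy of lossless prefix codes \cite{hosseini}, where the cost is that of describing unknown probabilities. That cost is absent under the entropy criterion. The loss found here comes from not knowing where to place the reproduction points.

\subsection{Notation}
Information is measured in nats unless stated otherwise. We fix a norm $\|\cdot\|$ on $\Rk$ and $r\ge1$, and set $\rho(z)=\|z\|^r$ and $c_0=\max_{z\in[0,1]^k}\|z\|$. The closed ball with center $a$ and radius $\sigma$ is $\mathbb{B}(a,\sigma)$, and $\mathcal{M}_1$ is the set of Borel probability measures on $\Rk$. We write $h$ for differential entropy, $h_b$ for binary entropy, and $I(\mu,Q)$ for the mutual information of the kernel $Q$ with input $\mu$. Unless stated otherwise, $c$ is a positive constant that depends only on $\rho$ and may change between occurrences.

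\section{Preliminaries}
The source emits $X^N=(X_1,\ldots,X_N)$, i.i.d. with unknown law $\mu\in\cS\subseteq\mathcal{M}_1$. Its RDF is
\begin{align*}
R_\mu(D)=\inf\{I(X;U): X\sim\mu,\ \E\rho(X-U)\le D\}.
\end{align*}
The distortion level $D$ is always positive.

\begin{definition}\textit{(Admissible code)}
An $N$-block code consists of a random variable $Z$ independent of $X^N$, a countably valued message $M=\mathsf{e}(X^N,Z)$, and a reproduction $Y^N=\mathsf{d}(M,Z)$. It is \textit{admissible} for $(\cS,D)$ if $\frac1N\sum_i\E\rho(X_i-Y_i)\le D$ under every $\mu\in\cS$. Its rate under $\mu$ is $H_\mu(M|Z)/N$.
\end{definition}

\begin{definition}\textit{(Robust rate and regret)}
With infima over admissible $N$-block codes, let
\begin{align*}
R_N(\cS,D)&\triangleq\inf\,\sup_{\mu\in\cS}\tfrac1N H_\mu(M|Z),\\
\Delta_N(\cS,D)&\triangleq\inf\sup_{\substack{\mu\in\cS\\R_\mu(D)<\infty}}\left[\tfrac1N H_\mu(M|Z)-R_\mu(D)\right].
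\end{align*}
The min-max function of \cite{serra} is $\bar R(\cS,D)\triangleq\inf_Q\sup_{\mu\in\cS}I(\mu,Q)$, where $Q$ ranges over the single-letter kernels with distortion at most $D$ under every $\mu\in\cS$.
\end{definition}

Every admissible code satisfies the standard bounds
\begin{align}
H_\mu(M|Z)\ge I(X^N;Y^N)\ge NR_\mu(D). \label{eq:basic}
\end{align}
In \cite{serra}, the distortion constraint is imposed on each letter. This makes no difference here, since a shared random permutation equalizes the letters without changing the rate.

\begin{definition}\textit{(Minimax capacity \cite{zamir96})}
For independent $V\sim P$ and $W\sim G$, let $J(P,G)=I(V;V+W)$. With $\mathcal{P}=\{P\in\mathcal{M}_1:\E_P\rho\le1\}$, the minimax capacity is
\begin{align*}
C\triangleq\inf_{G\in\mathcal{P}}\sup_{P\in\mathcal{P}}J(P,G).
\end{align*}
\end{definition}

\section{Representation and Minimax Lemmas}
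We start with two tools. The first is the strong functional representation lemma (SFRL) of Li and El Gamal \cite{li}, combined with the invariance of their construction under a change of reference measure, cf.\ \cite{pml}.

\begin{lemma}(Source-independent SFRL)\label{lem:sfrl}
Let $Q$ be a kernel between Polish spaces such that one $\sigma$-finite measure dominates every $Q(\cdot|x)$. There are $Z$, $\mathsf{e}$, and $\mathsf{d}$, depending only on $Q$, such that $\mathsf{d}(\mathsf{e}(x,Z),Z)\sim Q(\cdot|x)$ for all $x$ and, for every input law $\mu$, the message $M=\mathsf{e}(X,Z)$ satisfies
\begin{align*}
H_\mu(M|Z)\le I(\mu,Q)+\ln(I(\mu,Q)+1)+4.
\end{align*}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:sfrl}.
\end{IEEEproof}

The second expresses the game defining $C$ through supporting lines, which let us trade distortion between different parts of a source.

\begin{lemma}(Supporting lines)\label{lem:lines}
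We have $\frac k2\ln2\le C\le k\ln2$, with $C=\frac k2\ln2$ for squared Euclidean error. There are $G^*\in\mathcal{P}$ with a density and $\lambda>0$ such that
\begin{align}
J(P,G^*)\le C+\lambda(\E_P\rho-1)\quad\text{for all }P. \label{eq:lineup}
\end{align}
For every $\epsilon\in(0,C)$, there are a finitely supported $P^*$ with $\E_{P^*}\rho<1$ and $\lambda'>0$ such that
\begin{align}
J(P^*,G)\ge C-\epsilon-\lambda'(\E_G\rho-1)\quad\text{for all }G. \label{eq:linelow}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:lines}.
\end{IEEEproof}

All our converses beyond \eqref{eq:basic} come from the next lemma. Nature places mass $\delta$ on many small clusters with unknown centers. An encoder that sees a single sample from a cluster cannot locate its center, and pays $C$ for that sample.

\begin{lemma}(Hidden clusters)\label{lem:clusters}
For every $\epsilon\in(0,C)$ there is $\gamma>0$, depending only on $\epsilon$ and $\rho$, with the following property. Let $\nu\in\mathcal{M}_1$ have a finite RDF on $(0,\infty)$. Let $\pi=(\pi_0,\ldots,\pi_m)$ be a probability vector with $\delta=1-\pi_0>0$, and let $a_1,\ldots,a_m$ be more than $4\sigma$ apart. Assume that
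\begin{gather*}
(N-1)\max_{j\ge1}\pi_j\le\gamma,\qquad (D/\delta)^{1/r}\le\gamma\sigma,\\
p\triangleq D\sigma^{-r}+\nu\Big(\bigcup\nolimits_j\mathbb{B}(a_j,3\sigma)\Big)\le\tfrac12 .
\end{gather*}
Then there are $R^*<\infty$ and a family of sources $\mu_\theta=\pi_0\nu+\sum_{j\ge1}\pi_j\nu_{j,\theta}$ such that:
\begin{enumerate}
\item each $\nu_{j,\theta}$ is supported in $\mathbb{B}(a_j,\sigma)$ and has a density bounded by a constant depending only on $(\epsilon,\rho,\nu,D)$;
\item $R_{\mu_\theta}(D)\le R^*$ for all $\theta$, and $R^*=H(\pi)$ if $\nu$ is a point mass;
\item every kernel from $X^N$ to $Y^N$ with average distortion at most $D$ under all $\mu_\theta$ satisfies
\end{enumerate}
\begin{align*}
\sup_\theta\frac{I_{\mu_\theta}(X^N;Y^N)}{N}\ge R^*+\delta(C-2\epsilon)-h_b(p)-p\ln m.
\end{align*}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:clusters}.
\end{IEEEproof}

\section{Coding Theorems for Arbitrary Uncertainty Sets}
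Our achievability result uses neither common randomness nor knowledge of $\cS$. Let $\ell_N=\ln N-(6k+5)\ln\ln N$ and
\begin{align*}
u_N(\mu)\triangleq\min\left\{1,\ \frac{R_\mu(D)}{\ell_N},\ \mu\big(\|x\|>D^{1/r}e^{\ell_N/k}\big)\right\}.
\end{align*}

\begin{theorem}(One quantizer for all sources)\label{thm:quantizer}
There are $c$ and $N_0$, depending only on $\rho$, with the following property. For all $N\ge N_0$ and $D>0$, there is a measurable map $q_N:x^N\mapsto y^N$ with countable range such that $\frac1N\sum_i\rho(x_i-y_i)\le D$ for every $x^N$ and, for every $\mu\in\mathcal{M}_1$,
\begin{align}
\frac{H_\mu(q_N(X^N))}{N}\le R_\mu(D)+C\,u_N(\mu)+\frac{c}{\ln^2N}. \label{eq:main}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:quantizer}.
\end{IEEEproof}

\begin{remark}(Distortion allocation)
The quantizer learns a test channel in the regions that contain many samples, and simulates additive noise elsewhere. The difficulty is to divide the distortion budget, since the RDF of the second part cannot be estimated. We allocate as if that RDF were $-\lambda\ln t$ at distortion $t$. By \eqref{eq:lineup}, the unknown terms then cancel to the required accuracy. For scalar squared error, the sparse samples receive half of the usual reverse water-filling level.
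\end{remark}

\begin{theorem}(Robust coding theorem)\label{thm:coding}
For every nonempty $\cS\subseteq\mathcal{M}_1$ and every $D>0$,
\begin{align*}
\lim_{N\to\infty}R_N(\cS,D)=\sup_{\mu\in\cS}R_\mu(D).
\end{align*}
\end{theorem}
\begin{IEEEproof}
Combine \eqref{eq:basic}, \eqref{eq:main}, and $u_N(\mu)\le R_\mu(D)/\ell_N$.
\end{IEEEproof}

For the distortions considered here, this settles the extension proposed in \cite{serra} without any compactness. It also shows that the converse part of \cite[Theorem 5]{serra}, which identifies the asymptotic rate with $\bar R$, does not hold as stated.

\begin{remark}(The two formulas differ)
Take scalar squared error, $D=1$, and the uniform laws on $\{0,2\}$ and $\{-2,0\}$. Both RDFs vanish, so every positive rate is achievable. If $\bar R$ were zero, Pinsker's inequality would give feasible kernels for which $Q(\cdot|-2)$, $Q(\cdot|0)$, and $Q(\cdot|2)$ have a common part of mass greater than $1/2$. Integrating $(y-1)^2+(y+1)^2+2\ge4$ over this part shows that the two distortions sum to more than $2$, a contradiction. The gap arises because the single-letter kernel induced by a block code may depend on the source.
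\end{remark}

We now turn to finite block lengths. The largest uncertainty set with asymptotic rate $R$ is
\begin{align*}
\cS_R\triangleq\{\mu\in\mathcal{M}_1:R_\mu(D)\le R\},
\end{align*}
so the next theorem describes the worst case over all such sets.

\begin{theorem}(Exact price of robustness)\label{thm:price}
Fix $R_0>0$. As $N\to\infty$, uniformly in $D>0$ and $R\ge R_0$,
\begin{align}
R_N(\cS_R,D)=R+(C+o(1))\min\left\{1,\frac{R}{\ln N}\right\}. \label{eq:law}
\end{align}
Moreover, for all $N\ge1$, $R\ge0$, and $D>0$,
\begin{align}
\Delta_N(\mathcal{M}_1,D)\ge C,\qquad \bar R(\cS_R,D)=R+C. \label{eq:ends}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:price}.
\end{IEEEproof}

The single-letter identity in \eqref{eq:ends} is in the spirit of \cite{zamir02}. The inequality in \eqref{eq:ends} says that the loss $C$ is unavoidable for codes of any kind. Since the upper bound in \eqref{eq:law} comes from Theorem \ref{thm:quantizer}, the same law holds for deterministic quantizers that must meet the distortion level on every input.

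\begin{remark}(Scope)
The entropy criterion is essential for achievability. Already $\cS_0$ contains every point mass, so no fixed-rate code can serve it. Our lower bounds also apply to the expected length of prefix codes. We make no claim about the perception constraints allowed in \cite{serra}.
\end{remark}

\section{Case Study: Divergence Spheres}
The sources of Lemma \ref{lem:clusters} also occur in the usual neighborhoods of a nominal law $\mu_0$. Let $f$ be convex on $(0,\infty)$ with $f(1)=0$, and set $f(0)=f(0^+)$ and $f'(\infty)=\lim_{x\to\infty}f(x)/x$. As usual, $D_f(\mu\|\mu_0)$ charges $f'(\infty)$ per unit of singular mass, with $0\cdot\infty=0$. For $\Gamma\ge0$, define
\begin{align*}
\cS_f(\Gamma)&\triangleq\{\mu\in\mathcal{M}_1:D_f(\mu\|\mu_0)\le\Gamma\},\\
\delta_f(\Gamma)&\triangleq\sup\{\delta\in[0,1]:f(1-\delta)+\delta f'(\infty)\le\Gamma\}.
\end{align*}

\begin{theorem}($f$-divergence spheres)\label{thm:fdiv}
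If $\mu_0$ has a finite RDF on $(0,\infty)$, then for every $D>0$,
\begin{align*}
\lim_{N\to\infty}\Delta_N(\cS_f(\Gamma),D)=C\,\delta_f(\Gamma),
\end{align*}
and the limit is a lower bound for every $N$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:fdiv}.
\end{IEEEproof}

The limit depends on neither $\mu_0$ nor $D$. It is zero for the KL sphere $\cS_{KL}(\Gamma)=\{\mu:D_{KL}(\mu\|\mu_0)\le\Gamma\}$ studied in \cite{serra}, because there $f'(\infty)=\infty$. For a power-law center, the convergence is again logarithmic.

\begin{theorem}(KL spheres)\label{thm:kl}
Let $\alpha>0$, and let the density of $\mu_0$ lie between two positive multiples of $(1+\|x\|)^{-k-\alpha}$. For all fixed $\Gamma>0$ and $D>0$,
\begin{align*}
\Delta_N(\cS_{KL}(\Gamma),D)=(C+o(1))\frac{k\Gamma}{\alpha\ln N}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:kl}.
\end{IEEEproof}

\section{Examples}
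We specialize to scalar squared error, where $C$ is half a bit.

\begin{example}
With rates in bits, the overhead in \eqref{eq:law} is asymptotic to $\frac12\min\{1,R/\log_2N\}$. For fixed $R>0$, the block length needed to guarantee rate $R+\epsilon$ on all of $\cS_R$ is therefore $2^{(1+o(1))R/(2\epsilon)}$ as $\epsilon\to0$.
\end{example}

\begin{example}
Around a Gaussian law, a total variation sphere of radius $\Gamma\le1$ has limiting regret $\Gamma/2$ bits, and the reverse KL sphere $\{\mu:D_{KL}(\mu_0\|\mu)\le\Gamma\}$ has limiting regret $(1-e^{-\Gamma})/2$ bits. Around a Student law with $\alpha$ degrees of freedom, the regret of $\cS_{KL}(\Gamma)$ is asymptotic to $\Gamma/(2\alpha\ln N)$ bits. The KL radii are in nats.
\end{example}

\appendices

\section{Proof of Lemma \ref{lem:sfrl}}\label{app:sfrl}
We may take the dominating measure $\omega$ to be a probability measure, with jointly measurable densities $p(y|x)$. Let $Z=\{(\hat Y_i,T_i)\}$ be a Poisson process with intensity $\omega\times\mathrm{Leb}$, where $\mathrm{Leb}$ is Lebesgue measure on $[0,\infty)$. On input $x$, let $Y$ be the $\hat Y_i$ that minimizes $T_i/p(\hat Y_i|x)$, so that $Y\sim Q(\cdot|x)$. Let $M$ be the least index with $\hat Y_M=Y$.

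The proof of \cite[Theorem 1]{li} shows that, when $\omega$ is the output marginal, this construction satisfies $H(Y|Z)\le I+\log_2(I+1)+4$ in bits. This implies the stated bound in nats.

For a general $\mu$, let $q(y)=\int p(y|x)\mu(dx)$. Points with $q(\hat Y_i)=0$ are almost surely not selected. By the mapping theorem, the remaining points $(\hat Y_i,T_i/q(\hat Y_i))$ form a Poisson process $Z'$ with intensity $(q\omega)\times\mathrm{Leb}$. The rule above, applied to $Z'$ with densities $p(y|x)/q(y)$, selects the same $Y$. Since $Z'$ is a function of $Z$, we get $H(M|Z)=H(Y|Z)\le H(Y|Z')$, and the bound of \cite{li} applies.

\section{Proof of Lemma \ref{lem:lines}}\label{app:lines}
The maximum entropy subject to $\E\rho\le a$ has the form $h_1+\frac kr\ln a$. Let $W$ attain it for $a=1$. For $V\sim P\in\mathcal{P}$, Minkowski's inequality gives $\E\rho(V+W)\le2^r$, so $C\le k\ln2$. For squared Euclidean error, $W$ is centered and $\E\rho(V+W)\le2$, so $C\le\frac k2\ln2$.

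Conversely, let $V\sim P_a$ have maximum entropy at level $a$, and let $W\sim G\in\mathcal{P}$. If $J(P_a,G)<\infty$, the law of $v+W$ is absolutely continuous with respect to that of $V+W$ for almost every $v$, so $G$ has a density. Then $J=h(V+W)-h(W)$, and the entropy power inequality gives
\begin{align}
J(P_a,G)\ge\tfrac k2\ln(1+a^{2/r}). \label{eq:epi}
\end{align}
In particular, $C\ge\frac k2\ln2$.

The function $J$ is concave in $P$, convex in $G$, and weakly lower semicontinuous. The set $\mathcal{P}$ is convex and weakly compact. Let $\mathcal{P}_0$ be the convex set of finitely supported laws with $\E\rho<1$. It is weakly dense in $\mathcal{P}$, so $\sup_PJ(P,G)$ is the same over both sets, and $J$ is finite on $\mathcal{P}_0\times\mathcal{P}$. Fan's theorem \cite[Theorem 2]{fan} allows the exchange of minimum and supremum for a real concave-convex function that is lower semicontinuous in a compact minimizing variable. Hence
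\begin{align*}
C=\min_{G\in\mathcal{P}}\sup_{P\in\mathcal{P}_0}J(P,G)=\sup_{P\in\mathcal{P}_0}\min_{G\in\mathcal{P}}J(P,G).
\end{align*}

Let $G^*$ attain the first minimum. It has a density by the preceding argument. The function $a\mapsto\sup\{J(P,G^*):\E_P\rho\le a\}$ is concave, equals $0$ at $0$ and $C$ at $1$, and is unbounded by \eqref{eq:epi}. A supporting line at $1$ therefore has slope $\lambda>0$, which proves \eqref{eq:lineup}.

Let $P^*$ attain the last supremum within $\epsilon$. The function $b\mapsto\inf\{J(P^*,G):\E_G\rho\le b\}$ is finite and convex, and is at least $C-\epsilon>0$ at $1$. It tends to zero as $b\to\infty$, as Gaussian noise shows. A supporting line at $1$ has slope $-\lambda'<0$, which proves \eqref{eq:linelow}.

\section{Proof of Lemma \ref{lem:clusters}}\label{app:clusters}
Take $P^*$ and $\lambda'$ from Lemma \ref{lem:lines}, and let $\kappa$ be the number of atoms of $P^*$. Let $V\sim P^*$, and let $S$ be independent and uniform on $[0,\zeta]^k$, with $\zeta>0$ so small that $\E\rho(V+S)\le1$.

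\textit{Cluster width.} For $0\le u\le D/\delta$, let
\begin{align*}
F(u)=\pi_0R_\nu\big((D-\delta u)/\pi_0\big),
\end{align*}
with $F=0$ if $\pi_0=0$. This function is nonnegative and convex, and is finite for $u<D/\delta$. It is lower semicontinuous at $D/\delta$, because mutual information is weakly lower semicontinuous. Thus $F(u)-\delta\lambda'\ln u$ has a minimizer $t\in(0,D/\delta]$. Moving from $t$ toward $u$ and using convexity gives
\begin{align}
F(u)+\delta\lambda'(1-u/t)\ge F(t),\quad 0\le u\le D/\delta. \label{eq:tangent}
\end{align}
Taking $u=D/(2\delta)$ yields
\begin{align}
t\ge\frac{\lambda'D}{2(R_\nu(D/2)+\lambda')}. \label{eq:tlow}
\end{align}

\textit{Sources.} Let $\Lambda=\sigma/(2c_0)$ and $\theta\in([0,\Lambda]^k)^m$. Draw a label $B\sim\pi$ independently of $(V,S)$. If $B=0$, draw $X\sim\nu$. If $B=j\ge1$, set
\begin{align*}
X=a_j+\theta_j+t^{1/r}(V+S).
\end{align*}
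This defines $\mu_\theta$. Since $t^{1/r}\le\gamma\sigma$, cluster $j$ lies in $\mathbb{B}(a_j,\sigma)$ when $\gamma$ is small. Its density is at most $(\zeta t^{1/r})^{-k}$, so \eqref{eq:tlow} gives claim 1.

Set $R^*=H(\pi)+F(t)$. Describe $B$, reproduce cluster $j$ by $a_j+\theta_j$, and spend the remaining distortion $D-\delta t$ on $\nu$. This gives claim 2.

\textit{Reduction to one letter.} Let $\Theta$ be uniform on $([0,\Lambda]^k)^m$. Given $\Theta$, draw $(B_i,V_i,S_i,X_i)$ i.i.d. as above, and apply the kernel to $X^N$. From now on, $(B,V,S,X,Y)$ denotes the variables at an independent uniform index. Since the letters are conditionally i.i.d.,
\begin{align}
\tfrac1NI(X^N;Y^N|\Theta)&\ge I(B,V,S,X;Y|\Theta)\nonumber\\
&\ge I(B;Y|\Theta)+\pi_0I(X;Y|\Theta,B=0)\nonumber\\
&\quad+\delta I(V;Y|\Theta,B,S,B\ne0). \label{eq:three}
\end{align}

Estimate $B$ by $j$ if $Y\in\mathbb{B}(a_j,2\sigma)$, and by $0$ if there is no such $j$. An error requires either $\|X-Y\|>\sigma$, or $B=0$ and $X\in\bigcup_j\mathbb{B}(a_j,3\sigma)$. Its probability is at most $p$. By Fano's inequality, the first term of \eqref{eq:three} is at least $H(\pi)-h_b(p)-p\ln m$.

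Let $W=Y-X$ and $u=\E[\rho(W)|B\ne0]\le D/\delta$. By the distortion constraint, the second term is at least $F(u)$.

Since $V$ is independent of $(\Theta,B,S)$, the third term is at least $\delta I(V;t^{1/r}V+W|B\ne0)$.

\textit{The error is almost independent of $V$.} We use the classical device of a nearly flat prior on a location parameter. Fix the index $i$ and the label $B_i=j\ne0$. With probability at least $1-\gamma$, no other sample has label $j$. In that case $\Theta_j$ affects only $X_i$, and changing $V_i$ from $v$ to $v'$ changes the law of $X^N$ by at most $t^{1/r}\|v-v'\|_1/\Lambda$ in total variation. For each $i$, the error $Y_i-X_i$ is the output of a fixed kernel applied to $X^N$. Hence the laws $G_v$ of $W$ given $\{V=v,B\ne0\}$ are pairwise within
\begin{align*}
\tau_0=\gamma\big(1+2c_0\max_{v,v'}\|v-v'\|_1\big)
\end{align*}
in total variation. Their common part $\min_vG_v$ has mass $1-\tau$, with $\tau\le\kappa\tau_0$.

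Conditionally on $B\ne0$, we can therefore introduce an event of probability $1-\tau$, independent of $V$, on which $W$ is independent of $V$. On this event, the mean of $\rho(W)$ is at most $u/(1-\tau)$. Conditioning on its indicator and applying \eqref{eq:linelow} to $t^{-1/r}W$ gives
\begin{align*}
&I(V;t^{1/r}V+W|B\ne0)\\
&\quad\ge(1-\tau)(C-\epsilon+\lambda')-\lambda'u/t-h_b(\tau)\\
&\quad\ge C-2\epsilon+\lambda'(1-u/t),
\end{align*}
provided $\gamma$ is small in terms of $\epsilon$ and $\rho$. Add the three bounds and use \eqref{eq:tangent}. Claim 3 follows, since the supremum over $\theta$ is at least the average.

\section{Proof of Theorem \ref{thm:quantizer}}\label{app:quantizer}
By scaling, assume $D=1$, and write $R_\mu=R_\mu(1)$. The construction does not depend on $\mu$, and in its analysis we may assume $R_\mu<\infty$. Throughout, $N$ is large in terms of $\rho$ only. Let $L$ be the power of two in $[\ln N,2\ln N)$, and set
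\begin{gather*}
\eta=L^{-3},\quad A=L^3,\quad K=L^{6k},\quad T=KL^3,\\
n=N-2\lfloor\sqrt N\rfloor,\quad D'=(1-c_0\eta)^r-L^{-3}.
\end{gather*}
Write $\tilde x=\eta\lfloor x/\eta\rfloor$, coordinatewise, so that $\|x-\tilde x\|\le c_0\eta$. Let the offset $O$ be uniform on $\eta\mathbb{Z}^k\cap[0,A)^k$. The \textit{cells} are the cubes $O+A(j+[0,1)^k)$, $j\in\mathbb{Z}^k$, each containing $K$ grid points. Let $B_i$ be the cell containing $X_i$ and $\tX_i$.

Steps 1--5 build a randomized code for $n$ samples. Steps 6 and 7 remove the randomness. The offset is held fixed, except where we explicitly average over it or condition on $O$.

\textit{Step 1: The test channel.} Call a cell \textit{frequent} if it contains at least $T$ of the $n$ samples. Let $\mathcal{F}$ index the samples in frequent cells, let $\mathcal{R}$ index the others, and let $m=|\mathcal{R}|$. For a frequent cell $b$, let $n_b$ be its number of samples and $p_b$ the empirical law of the corresponding $\tX_i$. Let $\Sigma=(B^n,(p_b)_b)$. There are at most $n/T$ frequent cells, so
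\begin{align}
H(\Sigma|B^n)\le(n/T)K\ln(n+1)\le cn/L^2. \label{eq:types}
\end{align}

For a channel $Q$ on the grid points of a cell, let $d(p,Q)$ be its distortion with input $p$. Choose such channels $Q_b$ and a number $t>0$ to solve
\begin{align*}
\text{minimize}\quad&\textstyle\sum_bn_bI(p_b,Q_b)-m\lambda\ln t\\
\text{subject to}\quad&\textstyle\sum_bn_bd(p_b,Q_b)+mt\le nD',
\end{align*}
omitting $t$ if $m=0$. This convex program attains its minimum. It is strictly feasible, as identity channels and a small $t$ show. Hence there is a multiplier $s\ge0$ such that each $Q_b$ minimizes $I(p_b,\cdot)+s\,d(p_b,\cdot)$, such that $st=\lambda$ if $m>0$, and such that
\begin{align}
\textstyle s\big(\sum_bn_bd(p_b,Q_b)+mt\big)=snD'. \label{eq:slack}
\end{align}
Fix these choices as functions of $\Sigma$. Comparison with the identity channel gives $s\,d(p_b,Q_b)\le\ln K$. By \eqref{eq:slack},
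\begin{align}
s\le\max\{\ln K,\lambda\}/D'\le c\ln L. \label{eq:slope}
\end{align}

Given $\tX^n$, generate the outputs independently as
\begin{align*}
Y_i&\sim Q_{B_i}(\cdot|\tX_i), &&i\in\mathcal{F},\\
Y_i&=\tX_i+t^{1/r}W_i,\quad W_i\sim G^*, &&i\in\mathcal{R}.
\end{align*}
For every input, $\sum_i\E\rho(\tilde x_i-Y_i)\le nD'$.

\textit{Step 2: A reference reproduction.} This step is used only in the analysis. Choose $(X,U)$, independent of $O$, with $X\sim\mu$, $\E\rho(X-U)\le1$, and $I(X;U)\le R_\mu+L^{-2}$. Let $B$ be the cell of $X$. Set $U'=\tilde U$ if $\tilde U$ lies in this cell, and $U'=\tX$ otherwise.

Let $\Xi=(U'-\tilde U)/\eta\in\mathbb{Z}^k$. Since $\E\|\tX-\tilde U\|_1\le c$, averaging over $O$ gives $\beta\triangleq\Pr(\Xi\ne0)\le c/A$, and $\E\|\Xi\|_1\le c/\eta$. Conditionally on $\Xi\ne0$, compare its law with the one proportional to $\|\xi\|_1^{-k-1}$ and apply Jensen's inequality. This gives
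\begin{align*}
H(\Xi)\le h_b(\beta)+\beta\Big(c+(k+1)\ln\frac{c}{\eta\beta}\Big)\le\frac c{L^2}.
\end{align*}
Given $O$, each of $\tX$ and $U'$ determines $B$. Therefore
\begin{align}
H(B|O)+I(\tX;U'|B,O)&=I(\tX;U'|O)\nonumber\\
&\le I(X;U)+H(\Xi)\nonumber\\
&\le R_\mu+c/L^2. \label{eq:genie}
\end{align}

Fix the offset again. Extend the samples to i.i.d. pairs $(\tX_i,U_i')$, with $(U'_i)_i$ and $Y^n$ conditionally independent given $\tX^n$. Put $e_i=\rho(\tX_i-U'_i)$ and $\iota(b)=I(\tX;U'|B=b)$. The $e_i$ are i.i.d., bounded by $cA^r$, and have mean at most $(1+2c_0\eta)^r\le D'+c\eta$. With \eqref{eq:slope}, this yields
\begin{align}
\E\Big[s\Big(\sum_ie_i-nD'\Big)\Big]\le c(\ln L)(n\eta+A^r\sqrt n)\le\frac{cn}{L^2}. \label{eq:fluct}
\end{align}

\textit{Step 3: The information in the test channel.} Comparing the law of $Y_{\mathcal{F}}$ with the product of the output marginals $p_bQ_b$ gives
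\begin{align*}
\textstyle I(\tX^n;Y_{\mathcal{F}}|\Sigma)\le\E\sum_bn_bI(p_b,Q_b).
\end{align*}
Let $Q'$ be the law of $U'$ given $\tX$, and $q'_b$ its law given $B=b$. By the optimality of $Q_b$,
\begin{align*}
&n_b\big[I(p_b,Q_b)+s\,d(p_b,Q_b)\big]\\
&\quad\le\sum_{i:B_i=b}\Big[D_{KL}\big(Q'(\cdot|\tX_i)\|q'_b\big)+s\,\E[e_i|\tX_i]\Big].
\end{align*}
The set $\mathcal{F}$ is a function of $B^n$, and $s$ is a function of $\tX^n$. Taking expectations, we obtain
\begin{align}
I(\tX^n;Y_{\mathcal{F}}|\Sigma)\le\E\Big[&\sum_{i\in\mathcal{F}}(\iota(B_i)+se_i)\nonumber\\
&-s\sum_bn_bd(p_b,Q_b)\Big]. \label{eq:freq}
\end{align}

Given $B^n$, the laws $p_b$ depend only on the samples in $\mathcal{F}$. Thus, given $\Sigma$, each pair $(\tX_i,U'_i)$ with $i\in\mathcal{R}$ keeps its conditional law given $B_i$, while $s$ and $t$ are constants. Under this conditioning, apply \eqref{eq:lineup} to $t^{-1/r}(\tX_i-U_i')$ given $U'_i$, and use $s=\lambda/t$:
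\begin{align*}
I(\tX_i;Y_i)&\le I(\tX_i;U'_i)+I(\tX_i;Y_i|U'_i)\\
&\le\iota(B_i)+C+s(\E e_i-t).
\end{align*}
The channel is memoryless given $\Sigma$, so
\begin{align}
I(\tX^n;Y_{\mathcal{R}}|\Sigma)\le\E\Big[\sum_{i\in\mathcal{R}}(\iota(B_i)+se_i)+m(C-st)\Big]. \label{eq:rare}
\end{align}

The vectors $Y_{\mathcal{F}}$ and $Y_{\mathcal{R}}$ are independent given $\tX^n$. Hence $I(\tX^n;Y^n|\Sigma)$ is at most the sum of \eqref{eq:freq} and \eqref{eq:rare}. By \eqref{eq:slack}, the terms containing $s$ add up to the left side of \eqref{eq:fluct}. Adding \eqref{eq:types} gives
\begin{align}
I(\tX^n;Y^n|B^n)\le nI(\tX;U'|B)+C\,\E m+cn/L^2. \label{eq:info}
\end{align}

\textit{Step 4: The number of samples in $\mathcal{R}$.} This is a missing-mass estimate of the kind studied in \cite{berend}. For any fixed set $\mathcal{A}$ of cells,
\begin{align*}
\E m\le T|\mathcal{A}|+n\Pr(B\notin\mathcal{A}).
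\end{align*}
If $|\mathcal{A}|\le ce^{\ell_N}$, the first term is at most $cn/L^2$. One such set consists of the cells of probability at least $e^{-\ell_N}$, and then $\Pr(B\notin\mathcal{A})\le H(B)/\ell_N$ by Markov's inequality. Another consists of the cells meeting $\mathbb{B}(0,e^{\ell_N/k})$. Averaging over $O$ and using \eqref{eq:genie} and $m\le n$, we get
\begin{align}
\E m/n\le u_N(\mu)+c/L^2. \label{eq:mass}
\end{align}

\textit{Step 5: A code that always meets the distortion level.} Each output coordinate is dominated by Lebesgue measure plus counting measure on the grid. Lemma \ref{lem:sfrl} therefore simulates the test channel with a message $M_0$ and common randomness $Z_0$. Apply its bound to each conditional law of $\tX^n$ given $B^n$. The right side of \eqref{eq:info} is at most $n(\ln K+c)$, so Jensen's inequality gives
\begin{align*}
H(M_0|B^n,Z_0)\le I(\tX^n;Y^n|B^n)+c\ln N.
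\end{align*}

The encoder knows $Y^n$, and now \textit{corrects} some outputs by replacing $Y_i$ with $\tX_i$. It first corrects every $i$ with $\rho(\tX_i-Y_i)>L^3$. There are at most $n/L^3$ such indices on average. If $\sum_i\rho(\tX_i-Y_i)$ still exceeds $n(D'+L^{-3})$, it corrects all indices. Given the input, the summands after the first correction are independent and at most $L^3$, with total mean at most $nD'$. By Chebyshev's inequality, the second correction has probability at most $L^9/n\le L^{-3}$.

Let $\Phi_i$ be the position of $\tX_i$ in its cell if $i$ is corrected, and a blank otherwise. Then
\begin{align*}
H(\Phi^n)\le n\big(h_b(2L^{-3})+2L^{-3}\ln K\big)\le cn/L^2.
\end{align*}
The corrected output always satisfies $\sum_i\rho(\tX_i-Y_i)\le n(1-c_0\eta)^r$. By Minkowski's inequality, $\sum_i\rho(X_i-Y_i)\le n$. For the message $M=(B^n,M_0,\Phi^n)$, \eqref{eq:genie}, \eqref{eq:info}, and \eqref{eq:mass} give
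\begin{align}
H(M|O,Z_0)\le n\big(R_\mu+Cu_N(\mu)+c/L^2\big). \label{eq:random}
\end{align}

\textit{Step 6: A short seed.} We use Newman's sampling argument \cite{newman}. Fix the offset and the value of $B^n$. There are then $K^n$ possible inputs $\tX^n$, and under every $\mu$ their conditional law $P$ is a product law. Let $\varphi_z(P)\in[0,n\ln K]$ be the entropy of $(M_0,\Phi^n)$ when $Z_0=z$.

Rounding each marginal to multiples of $1/(Kn^2)$ gives a set of at most $(Kn^2+1)^{Kn}$ laws that approximates every product law within $1/n$ in total variation. Such an approximation changes $\varphi_z$ by at most $\ln K+\ln2$.

Draw $n_s$ independent copies of $Z_0$, where $n_s$ is the power of two in $[N^2,2N^2)$. By Hoeffding's inequality, the average of $\varphi_z(P)$ over these copies exceeds its mean by $n/L^2$ with probability at most $\exp(-2n_s/(L^4\ln^2K))$. A union bound over the rounded laws gives a fixed list for which the excess is at most $cn/L^2$ for \textit{all} product laws $P$.

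Fix such a list for each value of $(O,B^n)$, and replace $Z_0$ by a uniform index into the list. The decoder knows which list to use, because $B^n$ is part of the message. The distortion guarantee and \eqref{eq:random} are preserved, with a larger $c$. The seed, consisting of $O$ and the index, is now a string of $\log_2(Kn_s)\le cL$ fair bits.

\textit{Step 7: No seed.} Reproduce each of the first $N-n$ samples by $\tX_i$, and group them in pairs. As in von Neumann's procedure \cite{vn}, each pair of distinct grid points yields a fair bit through its lexicographic order. If there are enough bits, use them as the seed for the last $n$ samples. The seed is then exactly uniform and independent of those samples. Otherwise, declare a failure and reproduce every sample by $\tX_i$. This defines a deterministic $q_N$ with distortion at most $1$ on every input.

Let $\chi$ be the probability of failure. Conditioning on the first $N-n$ grid points gives
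\begin{align*}
H(q_N(X^N))&\le(N-n+\chi n)H(\tX)\\
&\quad+(1-\chi)n\big(R_\mu+Cu_N(\mu)+c/L^2\big).
\end{align*}
By \eqref{eq:genie}, $H(\tX)\le R_\mu+c/L^2+H(\tX|B,O)$. There are two cases.

If $\tX$ has an atom of mass at least $1-L^{-3}$, then $H(\tX|B,O)\le h_b(L^{-3})+L^{-3}\ln K\le c/L^2$, and \eqref{eq:main} follows.

Otherwise, each pair is distinct with probability at least $L^{-3}$, and Chebyshev's inequality gives $\chi\le cL^3/\sqrt N$. Since $H(\tX|B,O)\le\ln K$ and $(N-n+\chi n)\ln K\le cN/L^2$, we again obtain \eqref{eq:main}.

\section{Proof of Theorem \ref{thm:price}}\label{app:price}
The upper bound in \eqref{eq:law} follows from Theorem \ref{thm:quantizer}, since $\ell_N/\ln N\to1$ and $R\ge R_0$.

For the lower bounds, fix $\epsilon$ and apply Lemma \ref{lem:clusters} with $\nu$ the point mass at the origin and $\|a_j\|>3\sigma$. Letting $\sigma\to\infty$ with $\pi$ fixed makes $p\to0$. Hence, if $H(\pi)=R$ and $(N-1)\max_{j\ge1}\pi_j\le\gamma$, every kernel meeting the distortion level on $\cS_R$ satisfies
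\begin{align}
\sup_{\mu\in\cS_R}\tfrac1NI(X^N;Y^N)\ge R+\delta(C-2\epsilon). \label{eq:conv}
\end{align}

To prove \eqref{eq:law}, take $m=\lceil\max\{N\ln N,e^R\}\rceil$ and $\pi_j=\delta/m$ for $j\ge1$. Then $(N-1)\pi_j\le1/\ln N\le\gamma$ for large $N$. The entropy $H(\pi)=h_b(\delta)+\delta\ln m$ takes every value in $[0,\ln(m+1)]$, so we can choose $\delta$ with $H(\pi)=R$.

If $e^R\ge N\ln N$, then $R\le\ln2+\delta(R+1)$, so $\delta\ge1-2/\ln N$. Otherwise, $m=\lceil N\ln N\rceil$ and $R_0\le R\le\delta\ln(em/\delta)$. For large $N$ this forces $\delta\ge1/\ln^2N$, and therefore
\begin{align*}
\delta\ge\frac{R}{\ln(em\ln^2N)}=(1-o(1))\frac R{\ln N}.
\end{align*}
Both estimates are uniform in $R\ge R_0$ and $D$. Combining \eqref{eq:basic} and \eqref{eq:conv}, and letting $\epsilon\to0$, proves \eqref{eq:law}.

For fixed $N$, take $\delta=1$, $\pi_j=1/m$ with $m\ge N/\gamma$, and $R=\ln m$. Then \eqref{eq:conv} gives $\Delta_N(\mathcal{M}_1,D)\ge C-2\epsilon$. For $N=1$ there is no restriction on the $\pi_j$, so $\delta=1$ and any $\pi$ with $H(\pi)=R$ give $\bar R(\cS_R,D)\ge R+C-2\epsilon$.

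Finally, consider the kernel $Y=X+D^{1/r}W$ with $W\sim G^*$. For every $U$ with $\E\rho(X-U)\le D$, taking $W$ independent of $(X,U)$, \eqref{eq:lineup} gives
\begin{align*}
I(X;Y)\le I(X;U)+I(X;Y|U)\le I(X;U)+C.
\end{align*}
This is the argument of \cite{zf,zamir96}. It shows that $\bar R(\cS_R,D)\le R+C$, and \eqref{eq:ends} follows.

\section{Proof of Theorem \ref{thm:fdiv}}\label{app:fdiv}
Let $\mathcal{T}_N=\{x:\|x\|>D^{1/r}e^{\ell_N/k}\}$, so that $\mu_0(\mathcal{T}_N)\to0$. Let $q$ be any limit point of $\sup_{\mu\in\cS_f(\Gamma)}\mu(\mathcal{T}_N)$. Data processing through the indicator of $\mathcal{T}_N$ and lower semicontinuity give
\begin{align*}
\Gamma\ge D_f(\mathrm{Bern}(q)\|\mathrm{Bern}(0))=f(1-q)+qf'(\infty).
\end{align*}
Thus $q\le\delta_f(\Gamma)$, and Theorem \ref{thm:quantizer} gives the upper bound.

If $\delta_f(\Gamma)=0$, the lower bound is \eqref{eq:basic}. Otherwise, take any $\delta\in(0,1]$ with $f(1-\delta)+\delta f'(\infty)\le\Gamma$. For every law $\nu'$, data processing through the kernel $0\mapsto\mu_0$, $1\mapsto\nu'$ shows that $(1-\delta)\mu_0+\delta\nu'\in\cS_f(\Gamma)$. Apply Lemma \ref{lem:clusters} with $\nu=\mu_0$, $m\ge N/\gamma$, and $\pi_j=\delta/m$. Choosing $\sigma$ large, and then the $a_j$ far from the origin, makes $p$ arbitrarily small. Claims 2 and 3 give $\Delta_N(\cS_f(\Gamma),D)\ge\delta(C-2\epsilon)$ for every $N$. Let $\epsilon\to0$ and take the supremum over $\delta$.

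\section{Proof of Theorem \ref{thm:kl}}\label{app:kl}
Here constants may also depend on $(\mu_0,\Gamma,D,\epsilon)$. With $\mathcal{T}_N$ as in Appendix \ref{app:fdiv}, we have $\mu_0(\mathcal{T}_N)=N^{-\alpha/k+o(1)}$. For $\mu\in\cS_{KL}(\Gamma)$ and $q=\mu(\mathcal{T}_N)$, data processing gives
\begin{align*}
q\ln\frac1{\mu_0(\mathcal{T}_N)}\le\Gamma+h_b(q).
\end{align*}
Hence $q\to0$ uniformly in $\mu$, and then $q\le(1+o(1))k\Gamma/(\alpha\ln N)$. Theorem \ref{thm:quantizer} gives the upper bound.

For the lower bound, note that $\E_{\mu_0}\ln(1+\|X\|)<\infty$. Uniform quantizers of $\mu_0$ therefore have finite entropy, and its RDF is finite on $(0,\infty)$. Fix a small $\epsilon>0$ and apply Lemma \ref{lem:clusters} with $\nu=\mu_0$, $m=N$, and
\begin{align*}
\delta=\frac{(1-\epsilon)k\Gamma}{\alpha\ln N},\qquad\pi_j=\frac\delta N,\qquad\sigma=\ln^3N.
\end{align*}
Choose the $a_j$ from a cubic lattice with spacing proportional to $\sigma$, so that they are more than $4\sigma$ apart and $\sigma N^{1/k}\le\|a_j\|\le c\sigma N^{1/k}$. The hypotheses of the lemma hold for large $N$, with $p=O(\ln^{-3}N)$. In particular, $h_b(p)+p\ln N=o(\delta)$.

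By claim 1, the law $\nu'_\theta=\frac1N\sum_j\nu_{j,\theta}$ has density at most $c/N$. On its support, the density of $\mu_0$ is at least $(c\sigma N^{1/k})^{-k-\alpha}$. By convexity,
\begin{align*}
D_{KL}(\mu_\theta\|\mu_0)&\le\delta D_{KL}(\nu'_\theta\|\mu_0)\\
&\le\delta\ln\big(c\,\sigma^{k+\alpha}N^{\alpha/k}\big)\le\Gamma
\end{align*}
for large $N$. Thus every $\mu_\theta$ lies in the sphere, and claims 2 and 3 give $\Delta_N(\cS_{KL}(\Gamma),D)\ge\delta(C-2\epsilon-o(1))$. Letting $\epsilon\to0$ completes the proof.

\end{document}
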